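\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Non-Convex Convergence Theorem for pFedWN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Personalized Federated Learning (PFL), a client often alternates between training on its own data and averaging with its neighbors. For one such method, pFedWN, Ni, Ghazikor, and Hashemi bound the average squared gradient of a smooth non-convex loss by $\mathcal{O}(1/T)+C'$. Their proof treats a communication round as one inexact gradient step and controls its error through four lemmas. We replace these lemmas with one elementary observation: a gradient step preserves at least a fraction $1-L\eta$ of the gradient norm, so the progress of local training is bounded below by a geometric series. This proves the theorem from its stated assumptions, with the same rate coefficient and a constant no larger than $C'$, and without any estimate of client drift. For $\eta\le 1/L$, the same argument also removes the bounded-gradient assumption and gives an error floor that is optimal within a factor of six.
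\end{abstract}

\section{Introduction}
Federated Learning (FL) lets clients train together while their data remain on their devices~\cite{mcmahan}. When the data are heterogeneous, a single shared model may serve an individual client badly, and PFL instead maintains a model for each client. The pFedWN algorithm of Ni, Ghazikor, and Hashemi~\cite{pfedwn} does this over device-to-device (D2D) wireless links. In each round, a target client takes $E$ gradient steps and then mixes the result with the models of selected neighbors.

The main theorem of that paper~\cite[Theorem~2]{pfedwn} concerns non-convex losses. Its proof expands the increment of a whole round, bounds the inner product of this increment with the initial gradient, bounds the drift of the local gradients, and bounds the second moment of the increment. However, the target client descends the very function whose gradient is being measured. This suggests a question: \emph{Do the local gradients need to be compared, as vectors, with the initial one at all?}

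We show that they do not. Every local step lowers the loss, whatever its direction, so it is enough to know that the gradient norm cannot collapse quickly. This gives two results.
\begin{itemize}
\item We prove the main theorem of~\cite{pfedwn}, including its explicit constants, from a single one-round inequality. The entire proof consists of Appendices~\ref{app:lemma} and~\ref{app:main}.
\item From the same inequality, we obtain a bound for every mixing weight and every $E$ that needs only $\eta\le1/L$ and no bound on the gradients. A quadratic example shows that its error floor is nearly optimal.
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:related} reviews earlier arguments, and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:results} states the results, Section~\ref{sec:numerical} evaluates them on an example, and Section~\ref{sec:conclusion} closes the paper.

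\section{Related Works}\label{sec:related}
\textbf{Analyses Based on Client Drift.}
The usual treatment of local training bounds how far the local iterates or gradients move between communications~\cite{stich,yu}; see~\cite{fedlns} for a recent instance with full gradients. The proof in~\cite{pfedwn}, which is the only earlier proof of this theorem that we know, belongs to this family. It can be shortened by the biased-gradient method of Ajalloeian and Stich~\cite{biased}, who also show that an additive bias forces an error floor. That route still needs a formula for the increment, a drift estimate, and a polarization step. Our proof of the theorem needs none of the three.

\textbf{Analyses That Separate Training from Aggregation.}
Accounting separately for the two phases of a round is an existing idea. It appears in the analysis of FedProto~\cite{fedproto}, and later in those of FedSSA~\cite{fedssa} and pFedAFM~\cite{pfedafm}. These are the arguments closest to ours. They retain the sum of the squared gradients at all $E$ local iterates. The theorem of~\cite{pfedwn} concerns only the first of these iterates, and discarding the others would lose the factor $E$ in its rate.

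We recover this factor by bounding each later gradient norm from below. That bound is an immediate consequence of smoothness, and the remaining tools are the classical descent inequality and telescoping~\cite{nesterov}. We claim none of these as new. Our contribution is to show that together they suffice for the theorem and its constants.

\section{System Model}\label{sec:model}
\subsection{D2D Learning Model}
Fix a target client $n$ with differentiable loss $f=f_n:\mathbb{R}^d\to\mathbb{R}_+$, a step size $\eta>0$, an integer $E\ge1$, and a mixing weight $\alpha\in[0,1]$. Put $\beta=1-\alpha$. Round $t\ge1$ begins at $x_t=x_{t,0}$, and local training computes
\begin{equation}\label{eq:local}
x_{t,j+1}=x_{t,j}-\eta\nabla f(x_{t,j}),\qquad 0\le j<E.
\end{equation}
Its output $y_t=x_{t,E}$ is then mixed with the neighbors' models $\omega_m^{(t)}$:
\begin{equation}\label{eq:mix}
x_{t+1}=\alpha y_t+\beta\sum_m\pi_{nm}\omega_m^{(t)}=y_t+\beta v_t,
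\end{equation}
where $v_t=\sum_m\pi_{nm}(\omega_m^{(t)}-y_t)$. These are the two target-client updates named in~\cite[Theorem~2]{pfedwn}, whose proof writes $\omega_n^{(t)}$ for $x_t$ and $\omega_n^{(t,E)}$ for $y_t$. We set $y_0=x_1$ and $v_0=0$, so that $x_t=y_{t-1}+\beta v_{t-1}$ for every $t\ge1$.

\subsection{Neighbor Selection and Weights}
In pFedWN, neighbors are chosen by channel quality, are weighted by expectation-maximization, and train by stochastic gradient steps. Apart from Assumption~4 below, we use only $\pi_{nm}\ge0$ and $\sum_m\pi_{nm}=1$. The neighbors' models may be arbitrary random vectors, and no independence is required.

\section{Problem Formulation and Proposed Solution}\label{sec:results}
\subsection{Problem Formulation}
The quantity to be bounded and the initial gap are
\[
A_T=\frac1T\sum_{t=1}^T\Ex\|\nabla f(x_t)\|^2,\qquad D=f(x_1)-\inf f.
\]
If $x_1$ is random, $D$ is replaced by its expectation. We keep the numbering of the assumptions in~\cite{pfedwn}.
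\begin{itemize}
\item \textbf{Assumption 1.} $\nabla f$ is $L$-Lipschitz, with $L>0$.
\item \textbf{Assumption 4.} $\Ex\|\omega_m^{(t)}-y_t\|^2\le C$ for every $t$ and every selected neighbor $m$.
\item \textbf{Assumption 5.} $\Ex\|\nabla f(x_t)\|^2\le G^2$ for every $t$.
\end{itemize}
The original theorem also assumes bounded gradient variance (Assumption~2), which we do not need. By convexity of $\|\cdot\|^2$, Assumption~4 gives
\begin{equation}\label{eq:v}
\Ex\|v_t\|^2\le C.
\end{equation}
Integrating Assumption~1 along a segment gives the standard inequality~\cite[Lemma~1.2.3]{nesterov}
\begin{equation}\label{eq:smooth}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .
\end{equation}

The theorem of~\cite{pfedwn} asserts that $A_T\le\mathcal{O}(1/T)+C'$. If $C'$ is left unspecified, this already follows from Assumption~5 with $C'=G^2$. Its substance therefore lies in the constants given in its proof. With $h=\alpha\eta E$ and $s=L\eta E$, the bound there is
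\begin{equation}\label{eq:target}
A_T\le\frac{D}{\gamma T}+C',\qquad \gamma=\frac h2-\frac{\beta}{2h},
\end{equation}
where
\begin{equation}\label{eq:Cprime}
C'=\frac{hs^2G^2+\beta hC+L(hG+\beta\sqrt C)^2}{2\gamma}.
\end{equation}
We have corrected two misprints in the final displays of~\cite{pfedwn}: the sign of $D$ is reversed there, and $C'$ retains an extra factor $T$. That derivation divides by $\gamma$ and thus presupposes $\gamma>0$, that is, $h^2>\beta$. Our goal is~\eqref{eq:target} throughout this range, with no further condition on the step size.

\subsection{Convergence Analysis}
\subsubsection{The Main Theorem}
For $L\eta\le1$, define
\[
\rho=(1-L\eta)^E,\qquad \kappa=\frac{1-\rho^2}{2L}>0.
\]
The following lemma describes one round on every sample path.

\begin{lemma}\label{lem:round}
Suppose that Assumption~1 holds and $L\eta\le1$. Then $\kappa\ge\eta E(1-s)$, and for every $t\ge1$,
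\begin{multline}\label{eq:round}
\kappa\|\nabla f(x_t)\|^2\le f(y_{t-1})-f(y_t)\\
+\beta\langle\nabla f(x_t),v_{t-1}\rangle+\tfrac L2\beta^2\|v_{t-1}\|^2 .
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~1, 4, and~5, the iterates~\eqref{eq:local}--\eqref{eq:mix} satisfy $A_T\le\mathcal{O}(1/T)+\mathrm{const}$ for all $\alpha$, $\eta$, and $E$. Whenever $\gamma>0$, for every $T\ge1$,
\begin{equation}\label{eq:main}
A_T\le\frac{D}{\gamma T}+\frac{hs^2G^2+\beta hC+L\beta^2C}{2\gamma}.
\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsubsection{Convergence without Bounded Gradients}
The condition $\gamma>0$ is restrictive. For $\eta=0.01$ and $E=1$, it forces $\alpha>0.9999$. Lemma~\ref{lem:round} also gives a bound that needs neither this condition nor Assumption~5.

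\begin{theorem}\label{thm:free}
Suppose that Assumptions~1 and~4 hold and $L\eta\le1$. Define
\[
F_0=\frac{L^2\beta^2C}{(1-\rho)^2},\qquad
F=\frac{6-2\rho^2}{(1+\rho)^2}\,F_0\le 6F_0.
\]
Then, for every $\alpha\in[0,1]$ and all $E,T\ge1$,
\[
A_T\le\frac{2D}{\kappa T}+F.
\]
Conversely, for each such choice of $L,C,\alpha,\eta,E$, some instance satisfying these assumptions has $A_T=F_0$ for all $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

Thus, an additive constant cannot be avoided when $\beta C>0$. The factor between $F$ and $F_0$ tends to one as $s\to0$.

\subsubsection{Other Conventions}
The notation of~\cite{pfedwn} does not always distinguish $x_t$ from $y_t$, so we also cover the two resulting variants. First, its system model uses $\omega_n^{(t)}$ for $y_t$. A gradient step multiplies the gradient norm by at most $1+L\eta$, so our upper bounds hold for the gradients at $y_t$ after multiplication by $(1+L\eta)^{2E}$.

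Second, its appendix applies Assumption~4 with $x_t$ in place of $y_t$, and Assumption~5 at all local iterates. Theorem~\ref{thm:main} uses both assumptions only in the form given above. Appendix~\ref{app:variant} checks separately that~\eqref{eq:target} also holds under the altered Assumption~4.

\section{Numerical Evaluation}\label{sec:numerical}
Table~\ref{tab:floors} evaluates the closed-form error floors on the quadratic instance of Appendix~\ref{app:free}. For $C'$, we use the smallest admissible gradient bound, $G^2=F_0$. In the two rows where $C'$ applies, $F$ is smaller. In the other two rows, $F$ stays equally close to the exact value.

\begin{table}[ht]
\centering
\caption{Error floors for $L=C=1$ and $\eta=0.1$. A dash means $\gamma<0$.}
\label{tab:floors}
\begin{tabular}{ccccc}
\toprule
$E$ & $\alpha$ & Exact $A_T$ & $F$ & $C'$\\
\midrule
1 & 0.999 & 0.000100 & 0.000121 & 0.00116\\
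1 & 0.99 & 0.0100 & 0.0121 & --\\
5 & 0.9 & 0.0596 & 0.125 & 0.420\\
5 & 0.5 & 1.49 & 3.12 & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
The non-convex guarantee for pFedWN follows from a geometric sum within each round and a telescoping sum across rounds. For $\eta\le1/L$, the same argument determines the worst-case error floor within a factor of six. Like the original theorem, our results concern full gradient steps at the target client. Mini-batch steps at that client are not covered.

\appendices
\section{Proof of Lemma~\ref{lem:round}}\label{app:lemma}
\begin{proof}
Let $q=1-L\eta\in[0,1)$. For a gradient step $x^+=x-\eta\nabla f(x)$, inequality~\eqref{eq:smooth} and Assumption~1 give, respectively,
\begin{align*}
f(x)-f(x^+)&\ge\frac{1-q^2}{2L}\|\nabla f(x)\|^2,\\
\|\nabla f(x^+)\|&\ge\|\nabla f(x)\|-L\|x^+-x\|=q\|\nabla f(x)\|,
\end{align*}
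where we used $\eta-L\eta^2/2=(1-q^2)/(2L)$. Adding over the $E$ local steps,
\begin{align*}
f(x_t)-f(y_t)&\ge\frac{1-q^2}{2L}\sum_{j=0}^{E-1}q^{2j}\|\nabla f(x_t)\|^2\\
&=\kappa\|\nabla f(x_t)\|^2 .
\end{align*}
Next, \eqref{eq:smooth} with $x=x_t$ and $y=y_{t-1}=x_t-\beta v_{t-1}$ gives
\[
f(x_t)\le f(y_{t-1})+\beta\langle\nabla f(x_t),v_{t-1}\rangle+\tfrac L2\beta^2\|v_{t-1}\|^2 .
\]
The last two displays prove~\eqref{eq:round}. Finally, $\rho^2\le e^{-2s}\le1-2s+2s^2$, so $\kappa\ge(s-s^2)/L=\eta E(1-s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Assumption~5 gives $A_T\le G^2$. This proves the first assertion. It also proves~\eqref{eq:main} when $s>1$, because $0<2\gamma\le h$.

Let $s\le1$, so that $L\eta\le1$. In~\eqref{eq:round}, use $\langle a,b\rangle\le\frac1{2h}\|a\|^2+\frac h2\|b\|^2$ and sum over $t=1,\dots,T$. The losses telescope to $f(x_1)-f(y_T)\le D$. Taking expectations and using~\eqref{eq:v},
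\[
\Bigl(\kappa-\frac{\beta}{2h}\Bigr)A_T\le\frac DT+\frac{\beta hC+L\beta^2C}{2}.
\]
Since $\kappa\ge h(1-s)\ge\frac h2(1-s^2)$ and $0\le A_T\le G^2$, the left side is at least $\gamma A_T-\frac h2s^2G^2$. This is~\eqref{eq:main}. It implies~\eqref{eq:target}, as $\beta^2C\le(hG+\beta\sqrt C)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
In~\eqref{eq:round}, use $\beta\langle a,b\rangle\le\frac\kappa2\|a\|^2+\frac{\beta^2}{2\kappa}\|b\|^2$ and move the gradient term to the left. Summing over $t$ and then taking expectations yields
\[
A_T\le\frac{2D}{\kappa T}+\frac{(1+L\kappa)\beta^2C}{\kappa^2}.
\]
By the definition of $\kappa$, the last term equals $F$.

For the converse, take $d=1$, $f(x)=Lx^2/2$, and $x_1=\beta\sqrt C/(1-\rho)$. Let $b=\rho x_1+\sqrt C$. A single neighbor with loss $L(x-b)^2/2$ and noiseless gradients, started at $b$, remains there. Then $y_1=\rho x_1$, $v_1=\sqrt C$, and $x_2=\rho x_1+\beta\sqrt C=x_1$. All rounds are therefore identical, Assumption~4 holds with equality, and $A_T=L^2x_1^2=F_0$.
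\end{proof}

\section{The Altered Form of Assumption 4}\label{app:variant}
This appendix is not used in any proof above, and it follows the conventional route of~\cite{pfedwn,biased}. We show that~\eqref{eq:target} holds for $\gamma>0$ under Assumptions~1 and~5 and the condition $\Ex\|\omega_m^{(t)}-x_t\|^2\le C$.

\begin{proof}
As before, we may assume $s\le1$. Fix $t$ and put $u=\nabla f(x_t)$, $p=x_{t+1}-x_t$, and $w=\sum_m\pi_{nm}(\omega_m^{(t)}-x_t)$. Then $\Ex\|w\|^2\le C$ and
\[
p+hu=-\alpha\eta\sum_{j=0}^{E-1}\bigl(\nabla f(x_{t,j})-u\bigr)+\beta w .
\]
The drifts $r_j=\|\nabla f(x_{t,j})-u\|$ satisfy $r_0=0$ and $r_{j+1}\le r_j+L\eta(r_j+\|u\|)$. By induction and $e^z-1\le2z$ on $[0,1]$,
\[
r_j\le\bigl((1+L\eta)^j-1\bigr)\|u\|\le2jL\eta\|u\| .
\]
Hence $\|p+hu\|\le hs\|u\|+\beta\|w\|$. Since $Lh\le1$, inequality~\eqref{eq:smooth} gives
\begin{align*}
2h\bigl(f(x_{t+1})-f(x_t)\bigr)&\le2h\langle u,p\rangle+\|p\|^2\\
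&=\|p+hu\|^2-h^2\|u\|^2 .
\end{align*}
Summing over $t$, taking expectations, and using Minkowski's inequality, we obtain
\[
A_T\le\frac{2D}{hT}+\Bigl(sG+\frac{\beta\sqrt C}{h}\Bigr)^2 .
\]
Because $2\gamma/h+\beta/h^2=1$, the Cauchy--Schwarz inequality bounds the square by $hs^2G^2/(2\gamma)+\beta C$. Now $2\gamma\le h$ gives~\eqref{eq:target}.
\end{proof}

\end{document}
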